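# The Oracle Property of Adaptive Lasso: A Short Proof for Instrument Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the main theorem (Theorem 1) of Caner and Fan (2012). The theorem says that adaptive lasso finds the relevant instruments with probability tending to one, and estimates their coefficients with the oracle normal limit. As in their paper, the coefficients and the number of instruments are fixed. We use three of their five assumptions: a positive definite limit for the Gram matrix, their penalty rates, and a central limit theorem. The proof squares the first order condition and drops two nonnegative terms. It needs no preliminary rate, limit objective function, or candidate solution. We also treat their Gaussian risk bound (Theorem 2). That bound can fail as printed, so we prove a corrected one. The correction implies the printed bound when the average variance is at most one, and also for all large samples when the constants are held fixed.

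JEL Codes: C13, C26, C52.

Keywords: First Order Conditions, Oracle Inequality, Selection Consistency.

## 1 Introduction

An applied researcher often holds a short list of instruments without knowing which of them are relevant. Caner and Fan (2012) let adaptive lasso decide this in the reduced form, and pass the surviving instruments to GMM or generalized empirical likelihood (GEL). The procedure rests on their Theorem 1, which carries the oracle property of Zou (2006) over to multivariate, heteroskedastic data. Our aim is to prove that theorem in full with as little machinery as possible.

Earlier proofs of the oracle property take several routes. Zou (2006), building on Knight and Fu (2000), finds the limit of the rescaled objective function. This limit takes infinite values, so epiconvergence is used to pass to the minimizers, and a separate argument then produces the exact zeros. Caner and Fan (2012) follow this route after first proving consistency. Zhao and Yu (2006) and Wainwright (2009) construct a candidate solution on the true support, then verify its signs and the remaining optimality conditions. Zhang, Jeng and Liu (2008) apply that method to adaptive lasso. Van de Geer and Bühlmann (2009, Lemma 6.2) eliminate one block of the optimality conditions and invoke an irrepresentable condition. Van de Geer, Bühlmann and Zhou (2011) treat the weighted case.

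The closest argument to ours, and the simplest earlier one that we know, follows the order of Fan and Li (2001): first a rate, then sparsity. Amann and Schneider (2018, Proposition 3 and Theorem 6) give a clean version for weight exponent one. They compare the objective at the estimator and at the truth, bound the change in the penalty, and solve a quadratic inequality for the estimation error. They then insert the resulting rate into the first order condition to obtain selection consistency.

We remove the rate step, because the first order condition is already enough. When a true coefficient is zero, the estimate and its error are the same number. The error and the penalty subgradient therefore cannot have opposite signs. When the first order condition is squared, its cross term is nonnegative, and this bounds the subgradient on the zero coefficients by the noise. Selecting such a coefficient would require the subgradient to reach a diverging penalty level. The same equation then gives the normal limit.

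Squaring a sum whose cross term is nonnegative is the classical device behind the nonexpansiveness results of Minty (1962) and Moreau (1965), and we claim no priority for it. Quaini and Trojani (2022) study oracle properties through proximal maps and penalty subgradients in a general framework; we have not compared the details of their proofs with ours. Our contribution is the direct reduction of the theorem to one use of this device. Apart from the elementary rules for stochastic convergence, the proof cites no result.

Section 2 states the oracle property and its consequence for the second stage. Section 3 corrects the risk bound. Section 4 concludes, and the proofs are in the Appendix. We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix.

## 2 Adaptive Lasso in the Reduced Form

Consider the reduced form $X=Z\gamma^0+\nu$ with $n$ observations, $p$ endogenous variables and $q$ instruments $Z_1,\dots,Z_q$. The dimensions $p,q$ and the $q\times p$ matrix $\gamma^0$ do not depend on $n$. Let $\gamma_j^0$ be the $p\times1$ vector of coefficients on instrument $j$. Stacking the equations gives

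$$X_v=\tilde Z\gamma_v^0+\nu_v, \tag{1}$$

where $X_v=\mathrm{vec}\,X$, $\nu_v=\mathrm{vec}\,\nu$, $\tilde Z=[I_p\otimes Z_1,\dots,I_p\otimes Z_q]$, and $\gamma_v^0$ stacks $\gamma_1^0,\dots,\gamma_q^0$. We reserve the index $j$ for instruments, and use $l=1,\dots,pq$ for the cells of a stacked vector.

Let $\tilde\gamma_v$ be the least squares estimator in (1). Adaptive lasso is

$$\hat\gamma_v=\arg\min_{\gamma_v}\ \|X_v-\tilde Z\gamma_v\|^2+\lambda_n\sum_{l=1}^{pq}\hat w_l|\gamma_l|,\qquad \hat w_l=|\tilde\gamma_l|^{-\tau}, \tag{2}$$

with $\lambda_n>0$. An infinite weight constrains its cell to zero. Both estimators exist and are unique when $\tilde Z'\tilde Z$ is positive definite. Their definition outside that event does not affect the results.

The relevant and the selected instruments are

$$\mathcal A=\{j:\gamma_j^0\ne0_p\},\qquad \mathcal A_n=\{j:\hat\gamma_j\ne0_p\}.$$

The corresponding sets of cells are

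$$S=\{l:\gamma_l^0\neq0\},\qquad S_n=\{l:\hat\gamma_l\ne0\}.$$

A subscript $S$ selects the cells of a vector that lie in $S$. The subscript $11$ selects the $S\times S$ block of a matrix.

**Assumptions.**

**A1.** $\tilde Z'\tilde Z/n\xrightarrow{p}C$, a finite positive definite matrix.

**A2.** $\tau>0$, $\ \lambda_n/\sqrt n\to0$, and $\lambda_nn^{(\tau-1)/2}\to\infty$.

**A3.** $\tilde Z'\nu_v/\sqrt n\xrightarrow{d}N(0,\Omega)$.

These follow from Assumptions 3, 4 and 5 of Caner and Fan (2012), respectively. We do not need their Assumptions 1 and 2 or their restriction $\tau\le1$.

**Theorem 1.** *Suppose A1–A3 hold in model (1). Then*

*(i).*
$$\sqrt n(\hat\gamma_S-\gamma_S^0)\xrightarrow{d}N(0,\,C_{11}^{-1}\Omega_{11}C_{11}^{-1}).$$

*(ii).* $P(S_n=S)\to1$, *and consequently* $P(\mathcal A_n=\mathcal A)\to1$.

Caner and Fan take the first $q_0$ instruments to be the relevant ones, with all their cells nonzero. Then $S=\{1,\dots,pq_0\}$, our $\hat\gamma_S$ is their $\hat\gamma_{vA}$, and we recover both parts of their Theorem 1. The statement above also covers the extension they discuss, in which a relevant instrument has some zero cells.

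### 2.1 The Second Stage

Take any second stage estimator that is computed by a fixed rule from the data and a set of instruments. Two step GMM and the GEL estimators are examples. On the event $\mathcal A_n=\mathcal A$, the version using the selected instruments equals the version using the relevant ones. Under A1–A3 this event has probability tending to one. Any limit law of the infeasible estimator is therefore shared by the hybrid estimator.

## 3 A Corrected Oracle Inequality

The other theorem of Caner and Fan (2012) concerns a separate model. Let $x_i\sim N(\mu_i,\sigma_i^2)$ for $i=1,\dots,n$, with known $\sigma_i>0$. Let $n\geq2$ and $0<\tau\le1$. Here adaptive lasso has the closed form

$$\hat\mu_i=\left[|x_i|-\frac{\lambda_i}{|x_i|^\tau}\right]_+\mathrm{sgn}(x_i),\qquad\lambda_i=(2\sigma_i^2\log n)^{(1+\tau)/2}, \tag{3}$$

with $\hat\mu_i=0$ at $x_i=0$. Define

$$R(\hat\mu)=\sum_{i=1}^nE(\hat\mu_i-\mu_i)^2,\qquad R(\mathrm{ideal})=\sum_{i=1}^n\min(\mu_i^2,\sigma_i^2),\qquad\bar\sigma^2=\frac1n\sum_{i=1}^n\sigma_i^2 .$$

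Call the constants $b,c,d$ admissible if $d>\max_i\sigma_i$, $c>d/\min_i\sigma_i^2$ and $b=\max(2c,4d+1)$. Their Theorem 2 asserts that, for admissible constants,

$$R(\hat\mu)\le\left(2\log n+b+\frac b\tau\right)\left[R(\mathrm{ideal})+\frac{\sqrt{c/d}}{2\sqrt{\pi\log n}}\right]. \tag{4}$$

This inequality is false without a further restriction. The next theorem gives a bound that is valid for all variances, and recovers (4) in two cases.

**Theorem 2.** *Consider the estimator (3) with Gaussian data, $n\ge2$ and $0<\tau\le1$.*

*(i). For all means and all positive variances,*
$$R(\hat\mu)\le(2\log n+3)\,R(\mathrm{ideal})+\frac{9\bar\sigma^2}{2\sqrt{\pi\log n}}.$$

*(ii). For admissible constants, (4) holds if $\bar\sigma^2\le1$. It also holds if $2\log n\ge9d^{5/2}c^{-1/2}$.*

*(iii). For every such $n$ and $\tau$, there are means, variances and admissible constants for which (4) fails.*

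Caner and Fan take $c$ and $d$ to be independent of $n$. Part (ii) then gives their inequality for all large $n$, so their asymptotic conclusion stands. One source of the finite sample failure is their equation (41). Stein's identity contributes the factor $\sigma_i^2$ there, whereas $d$ only bounds $\sigma_i$.

Our proof bounds each coordinate risk in two ways and takes the smaller bound, a scheme due to Donoho and Johnstone (1994). She (2009, Theorem 4.4) obtains the slightly better leading factor $2\log n+1$ for thresholding rules between soft and hard thresholding, and also corrects the bound of Zou (2006). Part (i) is included for its brief proof, which avoids Stein's identity. Both coordinate bounds come from the fact that the amount of shrinkage is a bounded, 1-Lipschitz function of the observation.

## 4 Conclusion

With fixed coefficients and a fixed number of instruments, the oracle property under A1–A3 follows from the first order condition of adaptive lasso. Its square removes the irrelevant instruments, and its remaining rows give the normal limit. Consistency of adaptive lasso comes out at the end and is never an input. Like the original theorem, the result is pointwise in the coefficients, and it makes no claim about local to zero instruments.

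## APPENDIX

**Proof of Theorem 1.**

Put $G=\tilde Z'\tilde Z/n$ and $W_n=\tilde Z'\nu_v/\sqrt n$. We work on the event that $G$ is positive definite, whose probability tends to one by A1. Define

$$u=\sqrt n(\hat\gamma_v-\gamma_v^0),\qquad s=W_n-Gu,\qquad a_l=\frac{\lambda_n\hat w_l}{2\sqrt n}.$$

Least squares satisfies $\sqrt n(\tilde\gamma_v-\gamma_v^0)=G^{-1}W_n=O_p(1)$. So A2 gives

$$a_l\xrightarrow{p}0\quad(l\in S),\qquad\qquad a_l=\frac{\lambda_nn^{(\tau-1)/2}}{2|\sqrt n\tilde\gamma_l|^\tau}\xrightarrow{p}\infty\quad(l\notin S). \tag{5}$$

The sum of squares in (2) has gradient $-2\sqrt n\,s$ at $\hat\gamma_v$, and the penalty is $2\sqrt n\sum_la_l|\gamma_l|$. Taking one sided derivatives in cell $l$ at the minimum gives

$$|s_l|\le a_l,\qquad\qquad s_l=a_l\,\mathrm{sgn}(\hat\gamma_l)\quad\text{if }\hat\gamma_l\ne0. \tag{6}$$

This also holds when $a_l=\infty$, since then $\hat\gamma_l=0$.

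Let $r$ be the vector $s$ with its cells in $S$ replaced by zeros. The removed cells are $o_p(1)$ by (5) and (6). Hence

$$h:=Gu+r=W_n+o_p(1). \tag{7}$$

For $l\notin S$ we have $u_l=\sqrt n\hat\gamma_l$, so $u'r\ge0$ by (6). Squaring (7) gives

$$r'G^{-1}r\ \le\ u'Gu+2u'r+r'G^{-1}r\ =\ h'G^{-1}h\ =\ O_p(1). \tag{8}$$

Thus $\|r\|^2\le\|G\|\,r'G^{-1}r=O_p(1)$. By (5) and (6), for each of the finitely many $l\notin S$,

$$P(\hat\gamma_l\ne0)\le P(\|r\|\ge a_l)\to0. \tag{9}$$

(i). By (9), $u$ vanishes outside $S$ with probability tending to one. On that event, the rows of (7) in $S$ read $G_{11}u_S=h_S$. By A1, A3 and Slutsky's theorem,

$$u_S\xrightarrow{d}N(0,\,C_{11}^{-1}\Omega_{11}C_{11}^{-1}).$$

(ii). For $l\in S$, part (i) gives $\hat\gamma_l\xrightarrow{p}\gamma_l^0\ne0$. Together with (9), this yields $P(S_n=S)\to1$. Finally, $S_n=S$ implies $\mathcal A_n=\mathcal A$. **Q.E.D.**

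**Proof of Theorem 2.**

(i). Set $t=\sqrt{2\log n}$ and

$$g(y)=\begin{cases}y,&|y|\le t,\\ \mathrm{sgn}(y)\,t^{1+\tau}|y|^{-\tau},&|y|>t,\end{cases}\qquad\qquad\eta(y)=y-g(y).$$

Then $\hat\mu_i=\sigma_i\eta(x_i/\sigma_i)$. The function $g$ is continuous and $|g|\le t$. Away from $\pm t$ its derivative is $1$ or $-\tau(t/|y|)^{1+\tau}\in[-1,0]$, so $g$ is 1-Lipschitz. Hence $\eta$ is 2-Lipschitz. Since $\eta$ vanishes on $[-t,t]$, we have $|\eta(y)|\le2[|y|-t]_+$.

Fix $i$ and write $x_i/\sigma_i=\theta+\xi$, where $\theta=\mu_i/\sigma_i$ and $\xi$ has the standard normal density $\phi$. The standardized error is

$$D=(\hat\mu_i-\mu_i)/\sigma_i=\xi-g(\theta+\xi).$$

Since $E\xi=0$ and $|g(\theta+\xi)-g(\theta)|\le|\xi|$, our first bound is

$$ED^2=1+Eg(\theta+\xi)^2-2E\{\xi[g(\theta+\xi)-g(\theta)]\}\le t^2+3. \tag{10}$$

The Lipschitz property also gives

$$|D|\le|\theta|+|\eta(\xi)|\le|\theta|+2[|\xi|-t]_+ .$$

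Using $(y+z)^2\le3y^2+\tfrac32z^2$, and then $z^2e^{-z^2/2}\le2/e<3/4$, we obtain the second bound

$$ED^2\le3\theta^2+12\,\phi(t)\int_0^\infty z^2e^{-z^2/2}e^{-tz}\,dz\le3\theta^2+\frac{9\phi(t)}t. \tag{11}$$

Apply (10) when $|\theta|\ge1$ and (11) otherwise. In both cases

$$ED^2\le(t^2+3)\min(\theta^2,1)+9\phi(t)/t .$$

Multiply by $\sigma_i^2$, sum over $i$, and use $\phi(t)/t=1/(2n\sqrt{\pi\log n})$. This proves (i).

(ii). Let $K=2\log n+b+b/\tau$, so that $K\ge2\log n+2b$. Admissibility gives $cd>1$, and hence $b\ge\max(2/d,4d+1)>3$. In particular $K>2\log n+3$. By (i), it remains to check that $K\sqrt{c/d}\ge9\bar\sigma^2$.

If $\bar\sigma^2\le1$, then $c/d>1/\min_i\sigma_i^2\ge1$, and

$$K\sqrt{c/d}\ge2(4d+1)\sqrt{c/d}=8\sqrt{cd}+2\sqrt{c/d}>10>9\bar\sigma^2.$$

If $2\log n\ge9d^{5/2}c^{-1/2}$, then $K\sqrt{c/d}\ge9d^2>9\bar\sigma^2$.

(iii). Fix $n$ and $\tau$. Take $\mu_i=0$ and $\sigma_i=\sigma\ge1$ for all $i$. The constants $d=2\sigma$, $c=4/\sigma$ and $b=8\sigma+1$ are admissible. Since $R(\mathrm{ideal})=0$, the right side of (4) equals

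$$\frac{2\log n+(8\sigma+1)(1+1/\tau)}{\sigma\sqrt{2\pi\log n}},$$

which is bounded over $\sigma\ge1$. The left side equals $n\sigma^2E\eta(\xi)^2$, where $E\eta(\xi)^2$ is positive and does not depend on $\sigma$. So (4) fails for all sufficiently large $\sigma$. **Q.E.D.**
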